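\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\ind}{\mathbb I}
\newcommand{\cdl}{\mathsf{CDL}}
\newcommand{\scdl}{\mathsf{SCDL}}
\newcommand{\scfdl}{\mathsf{SCFDL}}
\newcommand{\sr}{\mathsf{SR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of Testability for\\ the Soft-Binned Calibration Decision Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration measure is \emph{actionable} if it bounds the swap regret of decision makers who rely on the predictions, and \emph{testable} if its value on a sample is close to its value on the population. Bairaktari, Hu, Nguyen, and Ullman introduced an actionable measure, the Soft-Binned Calibration Decision Loss ($\scdl$). Their main theorem is that $T$ samples determine it up to error $\widetilde O(T^{-1/2})$. We give a short proof of this theorem, including its high-probability form. We bound the bias of the empirical value using only the variance of each bin, and then apply McDiarmid's inequality. The argument has small explicit constants and also sharpens the rates: the expected error is $O(T^{-1/2}\log T)$ for every distribution and $O(T^{-1/2}\sqrt{\log T})$ for calibrated distributions, saving a factor of $\sqrt{\log T}$ in each case.
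\end{abstract}

\section{Introduction}
\label{sec:intro}

A farmer who hears that there is a $30\%$ chance of frost tonight must decide whether to cover her crops. Before taking the number at face value, she would like to know that frost does come on $30\%$ of such nights. This is the requirement of \emph{calibration}: the joint distribution $\cD$ of a prediction $p\in[0,1]$ and an outcome $y\in\{0,1\}$ should satisfy $\E[y\mid p]=p$. Since no forecaster meets it exactly, she needs a measure of calibration error. The measure should limit what she can lose by trusting the forecasts, and she should be able to estimate it from a finite record of past nights. Rossellini, Soloff, Barber, Ren, and Willett \cite{RSB} call these two properties \emph{actionability} and \emph{testability}.

\subsection{A testable and actionable measure: Soft-Binned Calibration Decision Loss}

The Calibration Decision Loss ($\cdl$) of Hu and Wu \cite{HW} is the worst swap regret of a best-responding decision maker with utilities in $[0,1]$. It is actionable by design, but it is not testable \cite{RSB}. Bairaktari, Hu, Nguyen, and Ullman \cite{BHNU} overcome this by rounding the predictions to a grid whose spacing matches the calibration error itself. The resulting measure, $\scdl$ (Definition~\ref{def:scdl}), bounds the full swap regret of anyone who best responds to the rounded predictions. This follows quickly from the definition. Their main theorem is that $\scdl$ is also testable, at a rate within logarithmic factors of their $\Omega(T^{-1/2})$ lower bound.

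Throughout, a \emph{sample of size $T$ from $\cD$} is the uniform distribution on $T$ i.i.d.\ draws from $\cD$.

\begin{theorem}[{\cite[Theorems 1.2 and 7.1]{BHNU}}]
\label{thm:source}
Let $S$ be a sample of size $T\ge2$ from a distribution $\cD$ on $[0,1]\times\{0,1\}$. Let $\delta\in(e^{-T/2},1/T)$ and $L:=\ln(1/\delta)$. Then $|\scdl(S)-\scdl(\cD)|$ is
\[
O\Big(\sqrt{L/T}\,\log(T/L)\Big)\text{ with probability at least $1-\delta$, and }O\big(T^{-1/2}\log^{3/2}T\big)\text{ in expectation.}
\]
If $\scdl(\cD)=0$, these bounds improve to $O\big(\sqrt{(L/T)\log(T/L)}\big)$ and $O(T^{-1/2}\log T)$.
\end{theorem}

\subsection{Our results: a simpler proof with sharper rates}

We give a self-contained proof of Theorem~\ref{thm:source} whose only outside tool is McDiarmid's inequality. It yields the stronger Theorem~\ref{thm:testable}, which is compared with the original in Table~\ref{tab:intro}. We also include a direct proof of actionability, so that both of the defining properties of $\scdl$ can be checked in one place.

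\begin{table}[ht]
\caption{Bounds on $\sqrt T\cdot|\scdl(S)-\scdl(\cD)|$ up to constants, for $L=\ln(1/\delta)\in(\ln T,T/2)$.}
\label{tab:intro}
\centering
\begin{tabular}{llll}
\toprule
Distribution & Guarantee & \cite{BHNU} & This paper\\
\midrule
Arbitrary & Probability $1-\delta$ & $\sqrt L\cdot\log(T/L)$ & $\sqrt L+\log T$\\
 & Expectation & $\log^{3/2}T$ & $\log T$\\
$\scdl(\cD)=0$ & Probability $1-\delta$ & $\sqrt{L\log(T/L)}$ & $\sqrt L$\\
 & Expectation & $\log T$ & $\sqrt{\log T}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical overview}

On a grid of spacing $1/m$, the error $\scdl_m$ has the form $\max_i\sum_j(\mu_{ij})_+$. Here $i$ is a decision threshold, $j$ is a bin, and $\mu_{ij}$ is the expected gain from reversing the decision in that bin. If the bin has weight $\pi_j$, sampling adds to $\mu_{ij}$ a centered noise $\xi_j$ of variance at most $\pi_j/T$. Adding up the standard deviations gives about $\sqrt{m/T}$. This is too much, because $m$ can be nearly $\sqrt T$.

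\paragraph{The original proof.}
The proof in \cite{BHNU} shows that few bins contribute to the sum. It applies Bernstein's inequality in every bin, separates light bins from heavy bins, and bounds the error of the conditional mean in each heavy bin. A counting lemma then sorts the bins that may contribute by weight and by position, and bounds the size of each class. Finally, a case analysis on the optimal number of bins passes from $\scdl_m$ to $\scdl$.

\paragraph{Our proof.}
We never ask which bins contribute. One data point moves the whole sum by at most $2/T$, so the sum concentrates for every $m$, and only its expectation needs work. Moving the threshold $d$ steps toward bin $j$, from $i$ to $k$, raises the gain by exactly $\pi_jd/m$. Hence, for $\eta\in(0,1]$,
\[
\mu_{ij}+\xi_j=(1-\eta)\mu_{ij}+\eta\mu_{kj}+\big(\xi_j-\eta\pi_jd/m\big).
\]
The first two terms are population gains, whose positive parts are controlled by $\scdl_m(\cD)$. In the last term, the variance bound and the offset are both proportional to $\pi_j$. The weight therefore cancels, and the expected positive part is at most $m/(4\eta dT)$, whatever the weight and conditional mean of the bin may be. Summing this bound replaces the per-bin tail estimates, the split by weight, and the counting lemma. A two-sided comparison between $\scdl_m$ and $\scdl$ then finishes the proof, with one grid for each tail.

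\subsection{Related work}

We know of no earlier proof of Theorem~\ref{thm:source} other than the one in \cite{BHNU}, and we keep two of its ideas. One is that bins which are troublesome for a threshold can be charged to other thresholds, which underlies their counting lemma \cite[Lemma 7.3]{BHNU}. The other is that $m\cdot\scdl_m(\cD)=O(1)$ at the relevant scale. This comes from their self-balancing choice of $m$, which they trace to B{\l}asiok, Gopalan, Hu, and Nakkiran \cite{BGHN}. Our Lemma~\ref{lm:sandwich} condenses their Lemmas 3.2 and 3.3, with a coupling in place of their calculation. Hu and Wu \cite{HW} first observed that, for nearly calibrated predictions, bins far from a threshold add little to $\cdl$.

Treating a plug-in estimator by a bias bound and bounded differences is standard; see, for example, Antos and Kontoyiannis \cite{AK}. Absorbing noise into a negative term proportional to its variance is familiar from the study of fast learning rates, as in the offset Rademacher complexity of Liang, Rakhlin, and Sridharan \cite{LRS}. Our proof of actionability is the V-shaped decomposition of \cite{LHSW,KLST,HW}, carried out on the grid.

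\subsection{Paper organization}

Section~\ref{sec:preli} gives the definitions, and Section~\ref{sec:basic} compares $\scdl$ with $\scdl_m$. Section~\ref{sec:actionability} proves actionability and is not used afterwards. Section~\ref{sec:testability} proves testability.

\section{Preliminaries}
\label{sec:preli}

We write $x_+:=\max\{x,0\}$ and $M:=\{2,4,8,\ldots\}$, and $\ind[\cdot]$ is the indicator of an event. The letter $\cD$ always denotes a distribution of $(p,y)\in[0,1]\times\{0,1\}$.

For $m\in M$, we assign $p$ to the random \emph{bin} $J:=\lfloor mp+V\rfloor\in\{0,\ldots,m\}$, where $V$ is uniform on $[0,1)$ and independent of $(p,y)$. Thus $J/m$ is the unbiased rounding of $p$ to a neighboring multiple of $1/m$, and bin $j$ is chosen with probability $w_j(p):=(1-|mp-j|)_+$. Bin $j$ has weight $\pi_j:=\E[w_j(p)]$ and conditional mean $q_j:=\E[y\mid J=j]$, with $q_j:=0$ if $\pi_j=0$.

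For a \emph{threshold} $i\in\{0,\ldots,m-1\}$ and a bin $j$, define
\[
g^m_{ij}(y):=\begin{cases}y-(i+1)/m,&\text{if }j\le i,\\ i/m-y,&\text{if }j>i,\end{cases}
\qquad
\mu_{ij}(\cD):=\E_\cD\big[w_j(p)\,g^m_{ij}(y)\big]=\pi_j\,g^m_{ij}(q_j).
\]
Note that $|g^m_{ij}(y)|\le1$. The dependence of $w_j,\pi_j,q_j,\mu_{ij}$ on $m$ is left implicit.

\begin{definition}[Soft-Binned Calibration Decision Loss \cite{BHNU}]
\label{def:scdl}
Define
\begin{gather*}
\scfdl_{m,i}(\cD):=\sum_{j=0}^m\big(\mu_{ij}(\cD)\big)_+,\qquad
\scdl_m(\cD):=\max_{0\le i<m}\scfdl_{m,i}(\cD),\\
\scdl(\cD):=\inf_{m\in M}\max\{\scdl_m(\cD),1/m\}.
\end{gather*}
\end{definition}

The maximum in \cite{BHNU} also includes $i=m$, but that term is always zero. For $m=2$ we have $g^2_{ij}(y)\le1/2$, so $\scdl(\cD)\in[0,1/2]$. If $\cD$ is calibrated, then $|q_j-j/m|\le1/m$ whenever $\pi_j>0$, so every $\mu_{ij}(\cD)\le0$ and $\scdl(\cD)=0$.

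\begin{theorem}[McDiarmid's inequality \cite{McD}]
\label{thm:mcd}
Let $F$ be a function of $T$ independent random variables that changes by at most $c$ when any one of them is changed. For every $t>0$, each of the events $F\ge\E F+t$ and $F\le\E F-t$ has probability at most $\exp(-2t^2/(Tc^2))$.
\end{theorem}

\section{A Basic Property of SCDL}
\label{sec:basic}

The next lemma lets us bound $\scdl$ from either side by looking at a single grid.

\begin{lemma}
\label{lm:sandwich}
For every distribution $\cD$ and every $m\in M$,
\[
\min\{\scdl_m(\cD),2/m\}\le\scdl(\cD)\le\max\{\scdl_m(\cD),1/m\}.
\]
\end{lemma}

\begin{proof}
The upper bound holds by definition. Every $m'\in M$ smaller than $m$ has $1/m'\ge2/m$, so the lower bound follows once we show that $\scdl_m(\cD)\le\scdl_{2m}(\cD)$ for all $m\in M$. A sum of positive parts is a largest subsum, so
\begin{equation}
\label{eq:subsum}
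\scfdl_{m,i}(\cD)=\max_{H\subseteq\{0,\ldots,m\}}\E\big[\ind[J\in H]\,g^m_{iJ}(y)\big].
\end{equation}
Let $J':=\lfloor2mp+V\rfloor$ be the bin in the finer grid, and let $b\in\{0,1\}$ be an independent fair bit. Since $(V+b)/2$ is uniform on $[0,1)$, we may take the bin in the coarser grid to be
\[
J=\lfloor mp+(V+b)/2\rfloor=\lfloor(J'+b)/2\rfloor.
\]
Fix $i$ and $H$, condition on $b$, and put $k:=2i+1-b$. Then $J\le i$ exactly when $J'\le k$. As $2i\le k\le2i+1$, this gives $g^m_{iJ}(y)\le g^{2m}_{kJ'}(y)$. The event $J\in H$ now depends only on $J'$, so by \eqref{eq:subsum} for the finer grid,
\[
\E\big[\ind[J\in H]\,g^m_{iJ}(y)\,\big|\,b\big]\le\scfdl_{2m,k}(\cD)\le\scdl_{2m}(\cD).
\]
It remains to average over $b$ and maximize over $i$ and $H$.
\end{proof}

\section{Actionability of SCDL}
\label{sec:actionability}

A decision task $Z=(A,U)$ consists of an action set $A$ and a utility function $U:A\times\{0,1\}\to[0,1]$. Write $u_a(q):=(1-q)U(a,0)+qU(a,1)$. As in \cite{BHNU}, we assume that some best response $r_Z^*(q)\in A$ maximizes $u_a(q)$. A decision maker who rounds the prediction plays $a_j:=r^*_Z(j/m)$ in bin $j$, and has swap regret
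\[
\sr_{Z,m}(\cD):=\sup_{\sigma:A\to A}\E\big[U(\sigma(a_J),y)-U(a_J,y)\big].
\]

\begin{theorem}[{$\scdl$ is actionable \cite[Theorem 4.2]{BHNU}}]
If $m\in M$ and $\scdl(\cD)<2/m$, then every decision task $Z$ satisfies
\[
\sr_{Z,m}(\cD)\le2\,\scdl_m(\cD)+2/m\le2\,\scdl(\cD)+2/m.
\]
\end{theorem}

\begin{proof}
The second inequality follows from Lemma~\ref{lm:sandwich}. For the first, note that $\Phi:=\sup_au_a$ is convex and $1$-Lipschitz, and that $u_{a_j}$ is a supporting line of $\Phi$ at $j/m$. Let $c_j\in[-1,1]$ be its slope. Then $c_i\le\Phi'\le c_{i+1}$ almost everywhere on $[i/m,(i+1)/m]$, and the increments $\lambda_i:=c_{i+1}-c_i\ge0$ for $0\le i<m$ sum to at most $2$. Integrating $\Phi'-c_j$ from $j/m$ to $q$ gives
\[
\Phi(q)-u_{a_j}(q)\le\sum_{i\ge j}\lambda_i\Big(q-\frac im\Big)_++\sum_{i<j}\lambda_i\Big(\frac{i+1}m-q\Big)_+\le\sum_i\lambda_i\Big(\big(g^m_{ij}(q)\big)_++\frac1m\Big).
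\]
Therefore,
\[
\sr_{Z,m}(\cD)\le\sum_j\pi_j\big(\Phi(q_j)-u_{a_j}(q_j)\big)\le\sum_i\lambda_i\Big(\scfdl_{m,i}(\cD)+\frac1m\Big)\le2\,\scdl_m(\cD)+\frac2m.\qedhere
\]
\end{proof}

\section{Testability of SCDL}
\label{sec:testability}

We now prove the following explicit bound, and deduce Theorem~\ref{thm:source} from it at the end of the section.

\begin{theorem}[$\scdl$ is testable]
\label{thm:testable}
Let $S$ be a sample of size $T\ge2$ from $\cD$. Let $\delta\in(0,1)$ and $\varepsilon:=\sqrt{2\ln(T/\delta)/T}$. With probability at least $1-\delta$,
\[
-\varepsilon\le\scdl(S)-\scdl(\cD)\le\varepsilon+\frac{4\log_2T}{\sqrt T}.
\]
If $\scdl(\cD)=0$, then $\scdl(S)\le4\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

The main step is to bound the bias at a fixed threshold.

\begin{lemma}
\label{lm:bias}
Let $S$ be a sample of size $T$ from $\cD$. For all $m\in M$, $0\le i<m$, and $\eta\in(0,1]$,
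\[
0\le\E[\scfdl_{m,i}(S)]-\scfdl_{m,i}(\cD)\le\frac2{\sqrt T}+2(\log_2m)\Big(\eta\,\scdl_m(\cD)+\frac m{4\eta T}\Big).
\]
\end{lemma}

\begin{proof}
Write $\mu_{kj}:=\mu_{kj}(\cD)$ for every threshold $k$, and let $\xi_j:=\mu_{ij}(S)-\mu_{ij}$. The quantity $\mu_{ij}(S)$ is an average of $T$ independent copies of $w_j(p)g^m_{ij}(y)$, whose square is at most $w_j(p)$. Thus $\E\xi_j=0$ and $\E\xi_j^2\le\pi_j/T$. The bias equals $\sum_je_j$, where $e_j:=\E(\mu_{ij}+\xi_j)_+-(\mu_{ij})_+$. By Jensen's inequality,
\[
0\le e_j\le\E|\xi_j|\le\sqrt{\pi_j/T}.
\]
This proves the lower bound. It also shows that $e_i+e_{i+1}\le2/\sqrt T$, and that we may discard the bins of weight zero.

Divide the bins other than $i$ and $i+1$ into $2\log_2m$ blocks, two for each $d\in\{1,2,4,\ldots,m/2\}$:
\[
\{j:i-2d<j\le i-d\}\ \text{ with }k:=i-d,\qquad\{j:i+d<j\le i+2d\}\ \text{ with }k:=i+d.
\]
Fix a nonempty block $B$ with its $d$ and $k$. Then $|B|\le d$ and $0\le k<m$. Each $j\in B$ satisfies either $j\le k<i$ or $i<k<j$, and in both cases $\mu_{kj}=\mu_{ij}+\pi_jd/m$. With $h:=\eta\pi_jd/m>0$, we therefore have
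\[
\mu_{ij}+\xi_j=(1-\eta)\mu_{ij}+\eta\mu_{kj}+(\xi_j-h).
\]
Since $(\xi_j-2h)^2\ge0$, the last term is at most $\xi_j^2/(4h)$. Taking positive parts and then expectations, we get
\[
e_j\le\eta(\mu_{kj})_++\frac{\pi_j/T}{4h}=\eta(\mu_{kj})_++\frac m{4\eta dT}.
\]
Hence $\sum_{j\in B}e_j\le\eta\,\scfdl_{m,k}(\cD)+m/(4\eta T)\le\eta\,\scdl_m(\cD)+m/(4\eta T)$. Summing over the blocks gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:testable}]
Let $s:=\scdl(\cD)$, and note that $\varepsilon^2T\ge\log_2T\ge1$. Since $\scdl$ takes values in $[0,1/2]$, we may assume $\varepsilon<1/2$, and hence $T>4$.

For any $m$ and $i$, the vector $(\mu_{ij}(S))_j$ is an average of $T$ vectors of $\ell_1$ norm at most $1$, one for each data point. Changing a data point thus changes $\scfdl_{m,i}(S)$ by at most $2/T$. By Theorem~\ref{thm:mcd}, for either choice of sign,
\begin{equation}
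\label{eq:tail}
\Pr\big[\pm\big(\scfdl_{m,i}(S)-\E[\scfdl_{m,i}(S)]\big)\ge\varepsilon\big]\le e^{-T\varepsilon^2/2}=\delta/T.
\end{equation}

\emph{Lower tail.} We may assume $s>0$. Choose $m\in M$ with $1/m<s\le2/m$. Lemma~\ref{lm:sandwich} gives $\scdl_m(\cD)\ge s$, so by Lemma~\ref{lm:bias} some threshold $i$ has $\E[\scfdl_{m,i}(S)]\ge s$. By Lemma~\ref{lm:sandwich} and \eqref{eq:tail}, except with probability $\delta/T$,
\[
\scdl(S)\ge\min\{\scfdl_{m,i}(S),2/m\}\ge s-\varepsilon.
\]

\emph{Upper tail.} This time choose $m\in M$ with $1/m\le s+\varepsilon<2/m$, which is possible because $s+\varepsilon<1$. Then $m<2/\varepsilon\le2\sqrt T<T$, and Lemma~\ref{lm:sandwich} gives $\scdl_m(\cD)\le s<2/m$. Let $\beta\ge0$ be the largest bias $\E[\scfdl_{m,i}(S)]-\scfdl_{m,i}(\cD)$ among the $m\le T-1$ thresholds. By \eqref{eq:tail} and a union bound, except with probability $(T-1)\delta/T$,
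\[
\scdl(S)\le\max\{\scdl_m(S),1/m\}\le s+\varepsilon+\beta.
\]
The two failure probabilities add up to $\delta$, so it remains to bound $\beta$. Lemma~\ref{lm:bias} with $\eta=m/(2\sqrt T)$ gives
\[
\beta\le\frac{2+3\log_2m}{\sqrt T}\le\frac{4\log_2T}{\sqrt T}.
\]
If $s=0$, then $\scdl_m(\cD)=0$, and taking $\eta=1$ instead gives
\[
\beta\le\frac2{\sqrt T}+\frac{m\log_2m}{2T}\le2\varepsilon+\frac{\log_2T}{\varepsilon T}\le3\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Here $\ln T<L<T/2$. Thus $\varepsilon\le2\sqrt{L/T}$, and both $\sqrt L$ and $\ln(T/L)$ exceed $\ln2$. It follows that
\[
\ln T=\ln L+\ln(T/L)\le\sqrt L+\ln(T/L)=O\big(\sqrt L\,\ln(T/L)\big),
\]
so Theorem~\ref{thm:testable} implies both high-probability bounds. For the expectation, apply Theorem~\ref{thm:testable} with $\delta=1/T$ and recall that the error never exceeds $1/2$. This gives $O(T^{-1/2}\log T)$ in general and $O(T^{-1/2}\sqrt{\log T})$ when $\scdl(\cD)=0$, which is stronger than required.
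\end{proof}

\end{document}
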